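# Short Proofs for High Dimensional Private Optimization with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ni, Xiao and Wang showed that differentially private stochastic convex optimization (DP-SCO) remains possible in high dimensions when the coordinates of the gradient have only two moments. We give short proofs of their two general theorems, for their own algorithms. Over a polytope, the rate $\tilde O((n\epsilon)^{-1/3})$ follows from one exponential moment, which handles sampling and private selection together. Under a sparsity constraint, the rate $\tilde O(s^{*3/2}/(n\epsilon))$ follows from two observations. Private thresholding is exact thresholding of a nearby vector, and an exact thresholding step is at least as good as a randomly sparsified step toward the optimum. The same lemmas recover their LASSO bound. For their sparse linear regression algorithm, we show that the stated dependence $s^{*2}$ fails, and we prove $s^{*5/2}$.

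## 1 Introduction

Private optimization usually relies on bounded gradients, since these limit the influence of a single record. Heavy-tailed data offer no such bound. Hu, Ni, Xiao and Wang [11] studied this difficulty when the dimension $d$ may far exceed the sample size $n$. Their main result has two halves: Theorem 2 of [11] for polytopes, and Theorem 8 of [11] for sparsity constraints. Each half also has a least squares counterpart.

Both proofs control a robust gradient estimator by a PAC-Bayesian argument. The sparse proof then follows the gradient error and the privacy noise through several pages of unions and differences of three supports. We show that neither step is needed. Our contributions are as follows.

1. For polytopes, we bound the probability of selecting a bad vertex by an exponential, and average this bound over the data. This replaces the PAC-Bayesian argument, the union bound over coordinates and the utility lemma of the exponential mechanism (Theorem 1). The LASSO bound follows in a few more lines (Theorem 2).
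2. For sparse learning, we move all privacy noise into the gradient error and compare each step with one random sparse vector. The usual analysis of projected gradient descent then applies (Theorem 3). We keep the dependence on the condition number, the high probability form and the last iterate guarantee. The same argument corrects the regression bound (Theorem 4 and Proposition 1).

We quote only the standard privacy facts in Lemma 1. Remarks 1–3 record where the printed statements of [11] need adjustment. We do not revisit its lower bound or its non-convex example. All proofs are in the Appendix, where A.1–A.3 contain the complete proofs of the two main theorems.

## 2 Related Work

The gradient estimator is due to Catoni and Giulini [6] and Holland [10], and Wang et al. [22] brought it to DP-SCO. We analyze it as an ordinary truncated mean, by the Bernstein-type calculation familiar from [2]. Private Frank–Wolfe is due to Talwar, Thakurta and Zhang [19], and we use the standard inexact recursion [12]. Averaging exponential weights over the sample is an old device in the study of Gibbs estimators [5]. The coordinatewise shrinkage of the data follows [9].

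The sparse analysis in [11] adapts that of Cai, Wang and Zhang [4], which builds on Jain, Tewari and Kar [13]. Shorter analyses of non-private hard thresholding exist. Liu and Barber [14] use relative concavity to bound the best iterate under exact gradients. The near non-expansiveness of thresholding [18] gives short bounds on the distance to $w^*$, as in [24]. Such bounds carry a term in $\nabla L(w^*)$, which need not vanish at a constrained optimum. Axiotis and Sviridenko [1] obtain sparser solutions by changing the algorithm. Later work on private heavy-tailed sparse learning changes the estimator, the loss or the moment assumptions [20, 21, 7].

Our descent lemma combines two known ideas. One is comparison with a point on the segment toward the optimum [15]. The other is unbiased random sparsification, which goes back to Maurey [16]; see also [17, 23]. We are not aware of an earlier use of this combination for hard thresholding, or of the reduction in Lemma 4.

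## 3 Preliminaries

**Notations.** The data are $n$ i.i.d. records. The risk is $L(w)=\mathbb E\,\ell(w,z)$, with $\nabla L=\mathbb E\nabla\ell$, and $h(w)=L(w)-L(w^*)$ is the excess risk over the optimum $w^*$. An algorithm with $T\le n$ rounds may split the data into disjoint batches $D_1,\dots,D_T$ of size $m=\lfloor n/T\rfloor\ge n/(2T)$.

We take $0<\epsilon\le1$ and a failure probability $0<\zeta<1$. We also take $0<\delta\le1/20$; for larger $\delta$, run the algorithm with $1/20$. Put
$$\Lambda_\delta=\sqrt{\log(1/\delta)}\,\log(4dT/\zeta).$$

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ and all $D,D'$ differing in one record. For $\delta=0$ we write $\epsilon$-DP. The *sensitivity* of a query is its largest change between such datasets.

**Lemma 1 (Standard privacy facts [8, 3]).**

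- (a) If scores $u(D,v)$ have sensitivity at most $\Delta$, then sampling $v$ with probability proportional to $\exp(\epsilon u(D,v)/(2\Delta))$ is $\epsilon$-DP.
- (b) Add independent $\mathrm{Lap}(b)$ noise to queries of sensitivity at most $\lambda$. Releasing one noisy value is $(\lambda/b)$-DP. Releasing the index of the largest is $(2\lambda/b)$-DP.
- (c) An adaptive composition of $\epsilon_i$-DP mechanisms is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=\frac12\sum_i\epsilon_i^2$.
- (d) An adaptive sequence of $(\epsilon,\delta)$-DP mechanisms on disjoint batches is $(\epsilon,\delta)$-DP.

We need only one concentration inequality.

**Definition 2.** A random vector $Y\in\mathbb R^q$ is a *$(k,\sigma)$-proxy* for $g\in\mathbb R^q$ if, for every $j$,
$$|Y_j|\le k,\qquad \mathbb EY_j^2\le\sigma,\qquad |\mathbb EY_j-g_j|\le\sigma/k .$$

**Lemma 2.** Let $\bar Y$ be the mean of $m$ independent copies of such a $Y$. Whenever $\|a\|_1\le m/k$,
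$$\mathbb E\exp\langle a,\bar Y-g\rangle\le\exp(2\sigma\|a\|_1/k).\tag{1}$$
Consequently, with probability at least $1-\zeta$,
$$\|\bar Y-g\|_\infty\le\frac{2\sigma}k+\frac km\log\frac{2q}\zeta.\tag{2}$$

The estimator used in [11] fits this definition. Let $\phi(u)=u-u^3/6$ for $|u|\le\sqrt2$, and $\phi(u)=\frac{2\sqrt2}3\operatorname{sign}(u)$ otherwise. Fix a constant $\beta>0$, on which implied constants may depend, and let $\xi\sim\mathcal N(1,1/\beta)$. For a scale $k>0$, the robust gradient is
$$\tilde g(w,D_t)=\frac1m\sum_{z\in D_t}\psi(\nabla\ell(w,z)),\qquad \psi(u)=k\,\mathbb E_\xi\,\phi(\xi u/k),$$
with $\psi$ applied coordinatewise. We have $|\phi(u)|\le|u|$ and $|\phi(u)-u|\le u^2$. Since $\mathbb E\xi=1$ and $\mathbb E\xi^2=1+1/\beta$, it follows that
$$|\psi(u)|\le\tfrac{2\sqrt2}3k,\qquad \psi(u)^2\le(1+\tfrac1\beta)u^2,\qquad |\psi(u)-u|\le(1+\tfrac1\beta)\frac{u^2}k.$$
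So each coordinate of $\tilde g$ has sensitivity at most $4\sqrt2k/(3m)$. Moreover, at any $w$ satisfying
$$\mathbb E(\nabla_j\ell(w,z))^2\le\tau\quad\text{for all }j,\tag{3}$$
the vector $\psi(\nabla\ell(w,z))$ is a $(k,\sigma)$-proxy for $\nabla L(w)$ with $\sigma=(1+1/\beta)\tau$.

## 4 DP-SCO over a Polytope

Let $\mathcal W$ be the convex hull of a finite set $V$, and let $R$ be its $\ell_1$-diameter. Let $w^*$ minimize $L$ on $\mathcal W$.

**Assumption 1.** $L$ is convex and $\alpha$-smooth on $\mathcal W$ in the Euclidean norm, and (3) holds on $\mathcal W$.

**Algorithm 1** ([11, Algorithm 1]). Start from $w^0\in\mathcal W$ and put $\lambda=3m\epsilon/(8\sqrt2Rk)$. For $t=1,\dots,T$:

1. Sample $v_t\in V$ with probability proportional to $\exp(-\lambda\langle v,\tilde g(w^{t-1},D_t)\rangle)$.
2. Set $w^t=w^{t-1}+\frac2{t+2}(v_t-w^{t-1})$.

**Theorem 1** ([11, Theorems 1 and 2]). Algorithm 1 is $\epsilon$-DP. Under Assumption 1, let $\Lambda\ge\log(|V|T/\zeta)$ and $k=\sqrt{\tau m\epsilon/\Lambda}$. With probability at least $1-\zeta$,
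$$h(w^T)\le\frac{2\alpha R^2}T+\frac{2R\sqrt\tau}{T^2}+O\Big(R\sqrt{\frac{\tau T\Lambda}{n\epsilon}}\Big).\tag{4}$$
In particular, take $\Lambda=\log(n|V|/\zeta)$ and $T\asymp(\alpha^2R^2n\epsilon/(\tau\Lambda))^{1/3}$. Once $n$ is large enough that $\max\{1,\sqrt\tau/(\alpha R)\}\le T\le n$,
$$h(w^T)=O\Big(R^{4/3}\Big(\frac{\alpha\tau\log(n|V|/\zeta)}{n\epsilon}\Big)^{1/3}\Big).$$

**Remark 1.** The bound printed in [11] has an extra $d$ inside the logarithm, and $R$ in place of $R^{4/3}$. The latter comes from bounding the curvature by $\alpha R$ rather than $\alpha R^2$. For $R=O(1)$, as for the $\ell_1$-ball and the simplex, our bound implies the printed one. For large $R$ the correction is necessary. Rescaling $w$ by $c$ preserves excess risks but sends $(R,\alpha,\tau)$ to $(cR,\alpha/c^2,\tau/c^2)$, and only the exponent $4/3$ is invariant. The middle term of (4) is the lower order contribution of the starting point, which [11] omits.

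We turn to least squares, where $L(w)=\frac12\mathbb E(\langle x,w\rangle-y)^2$. Here $\gamma$ and $\mu$ denote the largest and smallest eigenvalues of $\mathbb Exx^\top$.

**Assumption 2.** $\mathbb Ey^4\le M$, and $\mathbb Ex_j^4\le M$ for all $j$.

Let $\tilde x,\tilde y$ be the data with every entry clipped to $[-K,K]$. For a set $D$ of records, put
$$\hat g(w,D)=\frac1{|D|}\sum_{D}\tilde x(\langle\tilde x,w\rangle-\tilde y).$$
Each coordinate of $\hat g$ has sensitivity at most $2K^2(1+\|w\|_1)/|D|$.

**Lemma 3.** Under Assumption 2, with probability at least $1-\zeta$, all $w$ satisfy
$$\|\hat g(w,D)-\nabla L(w)\|_\infty\le(1+\|w\|_1)\Big(\frac{4M}{K^2}+\frac{2K^2}{|D|}\log\frac{2d}\zeta\Big).$$

**Algorithm 2** ([11, Algorithm 2]). Run Algorithm 1 on the unit $\ell_1$-ball, using $\hat g$ on the whole dataset in every round. Take $\lambda=n\epsilon_0/(16K^2)$, where $\epsilon_0=\epsilon/\sqrt{8T\log(1/\delta)}$.

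**Theorem 2** ([11, Theorems 4 and 5]). Algorithm 2 is $(\epsilon,\delta)$-DP. Suppose Assumption 2 holds with $M=O(1)$. Let $K=(n\epsilon)^{1/4}T^{-1/8}$ and $T\asymp(\gamma\sqrt{n\epsilon}/\Lambda_\delta)^{4/5}$, with $n$ large enough that $\max\{1,1/\gamma\}\le T\le n$. With probability at least $1-\zeta$,
$$h(w^T)=O\big(\gamma^{1/5}\Lambda_\delta^{4/5}(n\epsilon)^{-2/5}\big).$$

## 5 DP-SCO for Sparse Learning

### 5.1 General Losses

Let $w^*$ be any $s^*$-sparse vector, for example a minimizer of $L$ among such vectors. We do not assume $\nabla L(w^*)=0$.

**Assumption 3.** For all $s$-sparse $u$ and $w$,
$$\frac\mu2\|u-w\|_2^2\le L(u)-L(w)-\langle\nabla L(w),u-w\rangle\le\frac\gamma2\|u-w\|_2^2 .$$
Here $\mu>0$, $\kappa=\gamma/\mu$ and $37\kappa^2s^*\le s\le d$.

The choice $s=72\kappa^2s^*$ of [11] is allowed. Throughout this section, $\eta=2/(3\gamma)$ and $\theta=1/(6\kappa)$.

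**Peeling$(v,\lambda)$** [8, 4]. Let $b=2\lambda\sqrt{3s\log(1/\delta)}/\epsilon$. Select $s$ indices one at a time, each maximizing $|v_j|$ plus fresh $\mathrm{Lap}(b)$ noise over the indices not yet selected. Output $v_j$ plus fresh $\mathrm{Lap}(b)$ noise on the selected indices, and zero elsewhere.

**Algorithm 3** ([11, Algorithm 5]). Start from an $s$-sparse $w^0$ and put $\lambda=4\sqrt2k\eta/m$. For $t=1,\dots,T$, set
$$w^t=\mathrm{Peeling}\big(w^{t-1}-\eta\,\tilde g(w^{t-1},D_t),\ \lambda\big).$$

**Theorem 3** ([11, Theorem 8]). Algorithm 3 is $(\epsilon,\delta)$-DP. Under Assumption 3, put
$$k=\sqrt{\frac{\tau m\epsilon}{\sqrt s\,\Lambda_\delta}},\qquad B=\frac{C\tau s^{3/2}T\Lambda_\delta}{\mu n\epsilon},$$
where $C$ is a sufficiently large constant. Suppose (3) holds at every $s$-sparse $w$ with $h(w)\le H:=\max\{h(w^0),B\}$. With probability at least $1-\zeta$,
$$h(w^T)\le e^{-\theta T}\frac{s\tau}\mu+B.$$
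In particular, $T=\lceil6\kappa\log n\rceil$ and $s=O(\kappa^2s^*)$ give
$$h(w^T)=O\Big(\frac{\tau\gamma^4s^{*3/2}\log n\,\log(4dT/\zeta)\sqrt{\log(1/\delta)}}{\mu^5\,n\epsilon}\Big).$$

**Remark 2.** In [11], condition (3) is imposed at *every* $s$-sparse $w$, so Theorem 3 contains that statement. The weaker hypothesis matters. Strong convexity makes $\nabla L$ unbounded along each axis, so (3) can only hold on a bounded region.

The proof rests on two deterministic statements.

**Lemma 4.** Suppose all noise variables in Peeling$(v,\lambda)$ have absolute value at most $N$. Then the output is obtained by keeping $s$ entries of largest magnitude of some $v'$ with $\|v'-v\|_\infty\le3N$. In particular, it is a nearest $s$-sparse vector to $v'$.

**Lemma 5.** Under Assumption 3, let $w$ be $s$-sparse and let $\|g-\nabla L(w)\|_\infty\le\nu$. If $w^+$ is a nearest $s$-sparse vector to $w-\eta g$, then
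$$h(w^+)\le(1-\theta)h(w)+\theta\,\frac{14s\nu^2}\mu .$$

### 5.2 Sparse Linear Regression

**Algorithm 4** ([11, Algorithm 3]). Run Algorithm 3 with $\hat g$ in place of $\tilde g$, and with $\lambda=2K^2\eta(1+\sqrt s)/m$. Start in the unit Euclidean ball, and project onto it after each round.

**Theorem 4.** Algorithm 4 is $(\epsilon,\delta)$-DP. Suppose Assumptions 2 and 3 hold for the squared loss, and $\|w^*\|_2\le1/2$. Take $T=\lceil6\kappa\log n\rceil$ and $K^4=Mm\epsilon/(\sqrt s\,\Lambda_\delta)$. With probability at least $1-\zeta$,
$$h(w^T)=O\Big(\frac{Ms^{5/2}T\Lambda_\delta}{\mu n\epsilon}\Big).$$

**Remark 3.** Theorem 4 needs no warm start, but its exponent is worse than the $\tilde O(s^{*2}/(n\epsilon))$ stated in [11, Theorem 7] for $K^4=n\epsilon/(sT)$. The proof there omits the factor $1+\|w\|_1$ of Lemma 3, which can be of order $\sqrt s$. The next result shows that the statement itself fails.

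**Proposition 1.** There are noiseless instances satisfying the hypotheses of [11, Theorem 7], with $s^*\to\infty$, $n=s^{*4}$, $d=O(s^*)$, $\epsilon=1$, $M=17$ and $\gamma,\mu\to1$, on which Algorithm 4 with the parameters of that theorem has excess risk $\Omega(s^{*3}/n)$ with probability at least $3/4$.

## 6 Conclusion

The two general bounds of [11] follow from one exponential moment inequality and one descent inequality for each geometry. In the sparse case the privacy noise acts only as a coordinatewise gradient error. Our arguments do not address the gap between Theorem 3 and the lower bound in [11].

## Appendix A. Omitted Proofs

### A.1 The exponential moment

**Proof of Lemma 2.** Let $Z=\langle a,Y\rangle/m$. Then $|Z|\le1$, and
$$m\,\mathbb EZ\le\langle a,g\rangle+\frac{\sigma\|a\|_1}k,\qquad m\,\mathbb EZ^2\le\frac{\sigma\|a\|_1^2}m\le\frac{\sigma\|a\|_1}k,$$
where the second bound uses the triangle inequality in $L^2$. Since $e^Z\le1+Z+Z^2$, independence gives
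$$\mathbb Ee^{\langle a,\bar Y\rangle}=(\mathbb Ee^Z)^m\le\exp(m\,\mathbb EZ+m\,\mathbb EZ^2).$$
This proves (1). For (2), apply Markov's inequality to each of the $2q$ choices $a=\pm(m/k)e_j$. ∎

### A.2 The polytope theorem

**Proof of Theorem 1.** *Privacy.* Fix $v_0\in V$. The scores $\langle v_0-v,\tilde g\rangle$ define the same sampling distribution and have sensitivity at most $\Delta=4\sqrt2Rk/(3m)$. Since $\lambda=\epsilon/(2\Delta)$, Lemma 1(a,d) applies. This part holds for every $\epsilon>0$.

*Selection.* Condition on the rounds before $t$. Let $g=\nabla L(w^{t-1})$, let $v^*$ minimize $\langle v,g\rangle$ on $V$, and write $\operatorname{gap}(v)=\langle v-v^*,g\rangle$.

Given $D_t$, the probability of selecting $v$ is at most the ratio of its weight to that of $v^*$. We average this over $D_t$ using (1), which applies because $\lambda R\le m/k$:
$$\Pr(v_t=v)\le\mathbb E\,e^{\lambda\langle v^*-v,\tilde g\rangle}\le\exp\big(-\lambda(\operatorname{gap}(v)-2\sigma R/k)\big).\tag{5}$$
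Sum over vertices and rounds. With probability at least $1-\zeta$, every round satisfies
$$\operatorname{gap}(v_t)\le G:=\frac{2\sigma R}k+\frac\Lambda\lambda=O\Big(R\sqrt{\frac{\tau\Lambda}{m\epsilon}}\Big).$$

*Descent.* Write $h_t=h(w^t)$. Convexity gives $\langle g,v^*-w^{t-1}\rangle\le\langle g,w^*-w^{t-1}\rangle\le-h_{t-1}$. By smoothness and $\|v_t-w^{t-1}\|_2\le R$,
$$h_t\le h_{t-1}+\frac2{t+2}(G-h_{t-1})+\frac{2\alpha R^2}{(t+2)^2}.$$
Hence $(t+1)(t+2)(h_t-G)\le t(t+1)(h_{t-1}-G)+2\alpha R^2$. Telescoping gives
$$h_T\le G+\frac{2\alpha R^2}T+\frac{2h_0}{T^2}.\tag{6}$$
Finally, $h_0\le R\|\nabla L(w^0)\|_\infty\le R\sqrt\tau$, which proves (4). The stated $T$ balances the first and third terms of (4). The condition $T\ge\sqrt\tau/(\alpha R)$ makes the second term no larger than the first. ∎

### A.3 The sparse theorem

**Proof of Lemma 4.** Let $S$ be the selected set and $u$ the output. Every $j\notin S$ was available when $i\in S$ was selected, so
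$$|v_j|\le|v_i|+2N\le|u_i|+3N.$$
Take $v'_i=u_i$ on $S$, and $v'_j=\operatorname{sign}(v_j)(|v_j|-3N)_+$ off $S$. ∎

**Proof of Lemma 5.** Completing the square shows that $w^+$ minimizes
$$Q(u)=\langle g,u-w\rangle+\frac{3\gamma}4\|u-w\|_2^2$$
over $s$-sparse vectors. Thus $Q(w^+)\le\mathbb EQ(U)$ for any random $s$-sparse $U$. We construct one with mean $w+\theta(w^*-w)$.

Place the indices of $\operatorname{supp}(w)\setminus\operatorname{supp}(w^*)$ in distinct cells among $s$ cells, and erase $s^*$ cells uniformly at random. At most $s-s^*$ indices survive, each with probability $p=1-s^*/s$. Let $w'$ equal $w_j/p$ on the survivors, $w_j$ on $\operatorname{supp}(w^*)$, and zero elsewhere. Then
$$U=(1-\theta)w'+\theta w^*$$
is $s$-sparse. Put $r=\|w-w^*\|_2$. Since $w^*$ vanishes on the randomized coordinates,
$$\mathbb Ew'=w,\qquad \mathbb E\|w'-w\|_2^2\le\Big(\frac1p-1\Big)r^2=\frac{s^*}{s-s^*}\,r^2\le\theta^2r^2.$$
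Therefore $\mathbb EU-w=\theta(w^*-w)$ and $\mathbb E\|U-w\|_2^2\le2\theta^2r^2$.

A difference of $s$-sparse vectors has $\ell_1$-norm at most $\sqrt{2s}$ times its Euclidean norm. Using $3\gamma\theta/2=\mu/4$, then strong convexity, and then maximizing over $r$, we get
$$
\begin{aligned}
Q(w^+)&\le\theta\Big(\langle g,w^*-w\rangle+\frac\mu4r^2\Big)\\
&\le\theta\Big(-h(w)+\sqrt{2s}\,\nu r-\frac\mu4r^2\Big)\le\theta\Big(-h(w)+\frac{2s\nu^2}\mu\Big).
\end{aligned}
$$
With $r'=\|w^+-w\|_2$, smoothness gives in the same way
$$h(w^+)-h(w)\le Q(w^+)+\sqrt{2s}\,\nu r'-\frac\gamma4r'^2\le Q(w^+)+\frac{2s\nu^2}\gamma .$$
Combine the two bounds and use $2/\gamma=12\theta/\mu$. ∎

**Proof of Theorem 3.** *Privacy.* Each coordinate of the input to Peeling has sensitivity at most $\lambda$. By Lemma 1(b), its $s$ selections and $s$ releases compose as in Lemma 1(c), with
$$\rho=\frac s2\Big(\frac{4\lambda^2}{b^2}+\frac{\lambda^2}{b^2}\Big)=\frac{5\epsilon^2}{24\log(1/\delta)}.$$
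Then $\rho+2\sqrt{\rho\log(1/\delta)}\le(0.07+0.92)\epsilon<\epsilon$. Lemma 1(d) covers all rounds.

*Utility.* Condition on a past with $h(w^{t-1})\le H$. Apply (2) with failure probability $\zeta/(2T)$. The round draws at most $2d^2$ Laplace variables. Except with probability $\zeta/(2T)$, all of them have absolute value at most $N=2b\log(4dT/\zeta)$.

On these two events, Lemma 4 shows that $w^t$ is a nearest $s$-sparse vector to $w^{t-1}-\eta g$ for some $g$ with
$$\|g-\nabla L(w^{t-1})\|_\infty\le\nu:=\frac{2\sigma}k+\frac km\log\frac{4dT}\zeta+\frac{3N}\eta=O\Big(\frac\tau k+\frac{k\sqrt s\,\Lambda_\delta}{m\epsilon}\Big).$$
Our choice of $k$ gives $\nu^2=O(\tau\sqrt s\,\Lambda_\delta/(m\epsilon))$, so $14s\nu^2/\mu\le B$. By Lemma 5,
$$h(w^t)\le(1-\theta)h(w^{t-1})+\theta B\le H.$$
By induction and a union bound, this holds in all rounds with probability at least $1-\zeta$. Hence $h(w^T)\le(1-\theta)^Th(w^0)+B$. Finally, with $r=\|w^0-w^*\|_2$, strong convexity gives
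$$h(w^0)\le\sqrt{2s}\,\|\nabla L(w^0)\|_\infty r-\frac\mu2r^2\le\frac s\mu\|\nabla L(w^0)\|_\infty^2,\tag{7}$$
and (3) bounds the last expression by $s\tau/\mu$. ∎

### A.4 Least squares

**Proof of Lemma 3.** Let $X,X'$ be any two of $x_1,\dots,x_d,y$, possibly equal. Then $|\tilde X\tilde X'|\le K^2$ and $\mathbb E(\tilde X\tilde X')^2\le M$. Also
$$|\tilde X\tilde X'-XX'|\le|XX'|\,\mathbf 1\{\max(|X|,|X'|)>K\}\le\frac{X^4+X'^4}{K^2}.$$
So $(\tilde x\tilde x^\top,\tilde x\tilde y)$ is a $(K^2,2M)$-proxy for $(\mathbb Exx^\top,\mathbb Exy)$, with at most $2d^2$ entries. Apply (2), and then Hölder's inequality to each row. ∎

**Proof of Theorem 2.** The scores have sensitivity at most $4K^2/n$, so each round is $\epsilon_0$-DP. Lemma 1(c), with $\rho=\epsilon^2/(16\log(1/\delta))$, gives privacy.

Fix a dataset in the event of Lemma 3, taken with failure probability $\zeta/2$. Let $\nu$ be the resulting gradient error on the unit $\ell_1$-ball. The ratio of weights used in (5) is now at most $\exp(-\lambda(\operatorname{gap}(v)-2\nu))$. There are $2d$ vertices. So, except with probability $\zeta/2$, all selected gaps are at most
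$$G=2\nu+\frac{\log(4dT/\zeta)}\lambda=O\Big(\frac M{K^2}+\frac{K^2\sqrt T\Lambda_\delta}{n\epsilon}\Big)=O\Big(\frac{T^{1/4}\Lambda_\delta}{\sqrt{n\epsilon}}\Big).$$
Apply (6) with $\alpha=\gamma$, $R=2$ and $h_0\le4\sqrt M$, and substitute $T$. ∎

**Proof of Theorem 4.** All iterates lie in $\mathcal C=\{w:\|w\|_0\le s,\ \|w\|_2\le1\}$, where $\|w\|_1\le\sqrt s$. Hence $\lambda$ bounds the sensitivity, and privacy follows as in Theorem 3.

Keeping the $s$ largest entries of $v'$ and then projecting onto the ball gives a nearest point of $\mathcal C$ to $v'$. Indeed, on a support $S$ the least squared distance is $\|v'\|_2^2-a^2+(a-1)_+^2$, where $a=\|v'_S\|_2$, and this decreases in $a$.

Lemma 5 also holds for $w\in\mathcal C$ with nearest points taken in $\mathcal C$. The proof is unchanged, because its comparison vector lies in $\mathcal C$:
$$\|U\|_2\le\frac{1-\theta}p+\frac\theta2\le(1-\theta)(1+\theta^2)+\frac\theta2\le1 .$$

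Now repeat the utility proof of Theorem 3 with Lemma 3 in place of (2). The gradient error, including the term $3N/\eta$, is
$$\nu=O\Big(\sqrt s\Big(\frac M{K^2}+\frac{K^2\sqrt s\,\Lambda_\delta}{m\epsilon}\Big)\Big).$$
Thus $s\nu^2=O(Ms^{5/2}\Lambda_\delta/(m\epsilon))$. By (7), $h(w^0)\le4s^2M/\mu$, so the starting point contributes at most $4s^2M/(\mu n)$. ∎

**Proof of Proposition 1.** Let $s^*$ be a large multiple of $3$. Take $d=s=288s^*$, $T\asymp\log n$, $K^4=n/(sT)$, $\delta=1/20$ and $\zeta=1/4$. Then $s^*/K^2\to0$.

Let $w^*$ and $u$ be supported on the first $s^*$ coordinates. There, $w^*_j=1/(2\sqrt{s^*})$, while $u_j=2$ on the first third and $u_j=-1$ on the rest. Thus $\langle u,w^*\rangle=0$.

With probability $p=K^{-4}$ let $x=Ku$, and otherwise let $x$ be uniform on $\{\pm1\}^d$. Set $y=\langle x,w^*\rangle$ and $w^0=w^*$. Then $\mathbb E(x_ix_j)^2\le17$, $\mathbb Ey^4\le3/16$ and
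$$\mathbb Exx^\top=(1-p)I+K^{-2}uu^\top .$$
So $\gamma,\mu\to1$, and the hypotheses of [11, Theorem 7] hold.

Clipping only changes $Ku$ into $K\tilde u$, where $\tilde u=\operatorname{sign}(u)$. We have $\langle\tilde u,w^*\rangle=-\sqrt{s^*}/6$. The risk of the clipped distribution and its minimizer are
$$\tilde L(w)=\frac{1-p}2\|w-w^*\|_2^2+\frac{\langle\tilde u,w\rangle^2}{2K^2},\qquad \bar w=w^*-\frac{\langle\tilde u,w^*\rangle}{(1-p)K^2+s^*}\,\tilde u .$$
The vector $\bar w$ is $s^*$-sparse, and $\|\bar w\|_2\le\|w^*\|_2=1/2$. Its distance from $w^*$ is $r\ge s^*/(12K^2)$, so $r^2\ge2s^{*3}T/n$.

The function $\tilde L$ satisfies Assumption 3 with the same $\gamma$ and $\mu$, so the proof of Theorem 4 applies to $(\tilde L,\bar w)$. The clipped products are a $(\sqrt m,17)$-proxy for their own means, since $K^2\le\sqrt m$. By (2), the error relative to $\nabla\tilde L$, including the privacy noise, is
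$$\nu=\tilde O\big(\sqrt{s/m}+K^2s/m\big)=\tilde O\big(\sqrt{s/n}\big).$$
With probability at least $3/4$, therefore,
$$\frac\mu2\|w^T-\bar w\|_2^2\le\tilde L(w^T)-\tilde L(\bar w)\le(1-\theta)^T\frac\gamma2r^2+\tilde O(s^2/n)=o(r^2).$$
On this event $\|w^T-w^*\|_2\ge(1-o(1))r$, and so $h(w^T)=\Omega(s^{*3}/n)$. ∎
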